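# Minimax Regret for Online Learning from Approximate Cumulative Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning when the learner knows the *cumulative* loss of each expert only up to an adversarial error $C\ge1$. This assumption is weaker than a per-expert corruption budget. We allow infinitely many experts and do not assume realizability. For every bounded loss class closed under negation, we characterize the minimax regret over $T$ rounds, up to a factor $O(\log T)$ and constant factors in $T$ and $C$. The governing quantity is the sequential Rademacher complexity of *hidden walks*, which are sums of losses whose partial sums stay within the error margin.

For every binary class of Littlestone dimension $d$, we obtain the rate $\Theta(\min\{T,\sqrt{CdT}\})$, with no logarithmic factor. If $C$ is unknown, an extra factor $\sqrt{\log(eC)}$ suffices. With soft labels and long horizons, this factor is necessary. For Lipschitz convex losses on the $m$-dimensional unit ball and $C\le T$, the minimax regret is $\Theta(\min\{m^{1/4}\sqrt{CT},\,C^{1/3}T^{2/3}\})$, whereas linear losses give $\Theta(\sqrt{CT})$. Except for convex losses, our learners come from a minimax argument and are not claimed to be efficient.

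## 1 Introduction

In the corrupted-expert model of Papagiannis et al. (2025), a learner observes noisy losses $\tilde\ell_t$ and is charged for hidden true losses $\ell_t$. Each expert $h$ has its own corruption budget:

$$\sum_{t=1}^T\big|\ell_t[h]-\tilde\ell_t[h]\big|\le C. \tag{1}$$

For $K$ experts, one of which is perfect, Anonymous (n.d.) attains risk $\tilde O(C\log K)$ without knowing $C$. That work also gives regret bounds when no expert is perfect. Its Proposition 1 considers a one-sided condition in which errors of opposite sign may cancel. We take up the two-sided form of that condition:

$$\Big|\sum_{s=1}^t\big(\ell_s[h]-\tilde\ell_s[h]\big)\Big|\le C\qquad\text{for every expert }h\text{ and every }t\le T. \tag{2}$$

Condition (2) says that the running totals are approximately right. It follows from (1), and it covers common situations in which the sum in (1) is of order $T$. For example, the totals may be rounded to multiples of $2C$. Or each loss may arrive up to $C$ rounds late, with no time stamp and with a delay that depends on the expert.

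For finitely many experts and known $C$, condition (2) is easy to handle. An error $C$ changes the probabilities of the Exponentially Weighted Average (EWA) algorithm by a factor of at most $e^{2\eta C}$, which leads to regret $O(\sqrt{CT\log K})$. The usual passage to infinite classes replaces the class by a finite sequential cover (Ben-David et al., 2009; Rakhlin et al., 2015). That step fails here. The covering experts are not members of the class, and running them requires the true data. This leaves the following question:

> *Which property of a class determines how well it can be learned from approximate cumulative losses, and does the learner need to know the accuracy $C$?*

**Summary of results.** A *hidden walk* is a sequence of losses whose partial sums stay in $[-C,C]$ for all experts. Nature can play such a walk, or its negative, and report nothing until the walk ends. Theorem 1 shows that, for every class closed under negation, this simple attack is optimal up to a factor $O(\log T)$ and constant factors in $T$ and $C$. The upper bound holds for every bounded class and is a sum over dyadic walk lengths.

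Theorem 2 turns this sum into an entropy integral. For every binary class of Littlestone dimension $d$, it gives minimax regret $\Theta(\min\{T,\sqrt{CdT}\})$. The case $C=1$ already implies the optimal uncorrupted bound $O(\sqrt{dT})$ of Alon et al. (2021). For richer classes, a constant error can change the exponent of $T$. For Lipschitz functions on $[0,1]^m$ with $m\ge2$, it rises from $(m-1)/m$ to $m/(m+1)$.

Theorem 3 removes the need to know $C$. The cost is another factor $O(\log T)$ in general, and $O(\sqrt{\log(eC)})$ for Littlestone classes. For $K$ experts this gives $O(\sqrt{CT\log K\log(eC)})$ under (2). By comparison, the unknown-budget bound of Anonymous (n.d., Theorem 5) assumes (1), and it grows as $C\sqrt T$ when the best expert has linear loss. Theorem 4 shows that $\sqrt{\log C}$ is the exact price of adaptation when labels may be soft and $T\ge Cd\log_2C$.

Finally, Theorem 5 determines the rate for online convex optimization on the Euclidean ball in every dimension. In high dimension, an error $C=1$ raises the regret from $\sqrt T$ to $T^{2/3}$.

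**Highlights.** Our results:

(i) extend the Rademacher characterization of minimax regret to approximate cumulative losses, for all bounded symmetric loss classes;

(ii) give rates that are tight up to universal constants for Littlestone classes and for Lipschitz convex losses on the ball;

(iii) identify the price of an unknown error level for Littlestone classes with soft labels, including the classical $K$-expert problem.

All our upper bounds also hold under (1). Our lower bounds use cancellation and are claimed only under (2).

### 1.1 Other related works

Amir et al. (2020) bound the sum over rounds of the largest corruption. Inexact or perturbed loss functions are studied by Héliou et al. (2020) and, with bandit feedback, by Cheng et al. (2026). Resler & Mansour (2019) treat independent noise. Condition (2) includes fixed delays (Weinberger & Ordentlich, 2002), bounded expert-dependent delays (van der Hoeven & Cesa-Bianchi, 2022), and the full-information form of composite anonymous feedback (Cesa-Bianchi et al., 2018). The last two works concern finitely many actions. Our lower bounds extend the repeated-block construction that is standard for delays.

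We use several established tools:

- Minimax duality and sequential symmetrization come from Abernethy et al. (2009) and Rakhlin et al. (2015).
- Combining duality with posterior sampling under partial feedback follows Bubeck et al. (2015) and Lattimore & Szepesvári (2019).
- Deriving adaptive guarantees from tail bounds follows Foster et al. (2015).
- Our algorithm for convex losses uses the functional Steiner point of Sellke (2020), analyzed as a perturbed leader (Kalai & Vempala, 2005).

The main new step is Lemma 4, which reduces arbitrary feedback satisfying (2) to hidden walks.

## 2 Problem formulation and preliminaries

Let $\mathcal H$ be any nonempty set of experts and let $\mathcal F\subseteq[-1,1]^{\mathcal H}$ be a nonempty class of loss vectors. The learner knows $\mathcal F$ and $T$. Write $\Delta(\mathcal H)$ for the finitely supported distributions on $\mathcal H$, and put $\pm\mathcal F=\mathcal F\cup(-\mathcal F)$. We call $\mathcal F$ *symmetric* if $\mathcal F=-\mathcal F$.

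In round $t$ the learner chooses $\hat p_t\in\Delta(\mathcal H)$ as a function of $\tilde\ell_1,\dots,\tilde\ell_{t-1}$. It incurs $\langle\hat p_t,\ell_t\rangle$ for a hidden $\ell_t\in\mathcal F$, and then observes $\tilde\ell_t\in\mathbb R^{\mathcal H}$. Let $L_t$ and $\tilde L_t$ be the cumulative true and noisy losses. Throughout, $C$ is a positive integer.

An *instance* is a triple $\omega=(\ell^T,\tilde\ell^T,h^*)$ that satisfies (2) for some $C$. Let $C(\omega)$ be the least such $C$. Define

$$\mathrm{Reg}(\omega)=\sum_{t=1}^T\langle\hat p_t,\ell_t\rangle-L_T[h^*],\qquad V(T,C)=\inf_{\text{learners}}\ \sup_{\omega:\,C(\omega)\le C}\mathrm{Reg}(\omega).$$

Implicit constants are universal unless stated otherwise.

**Remark 1** (Bounded noisy losses). Requiring $\tilde\ell_t\in[-1,1]^{\mathcal H}$ does not change $V$. Starting from $\hat L_0=0$, the learner can let $\hat L_t[h]$ be the point of $\hat L_{t-1}[h]+[-1,1]$ nearest to $\tilde L_t[h]$. This point lies between $\tilde L_t[h]$ and $\hat L_{t-1}[h]+\ell_t[h]$. By induction, it is within $C$ of $L_t[h]$.

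**Sequential complexities.** Let $\mathcal G\subseteq\mathbb R^{\mathcal H}$ be uniformly bounded. A *$\mathcal G$-valued tree* of depth $n$ is a sequence of maps $g_i:\{\pm1\}^n\to\mathcal G$ such that $g_i(\sigma)$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. With $\sigma$ uniform, the sequential Rademacher complexity is

$$\mathfrak R_n(\mathcal G)=\sup_{\text{trees}}\ \mathbb E\sup_{h}\sum_{i=1}^n\sigma_i\,g_i(\sigma)[h].$$

It is nondecreasing and subadditive in $n$. It equals $\Phi_n(0)$, where

$$\Phi_0(v)=\sup_hv[h],\qquad \Phi_{k+1}(v)=\sup_{g\in\mathcal G}\tfrac12\big(\Phi_k(v+g)+\Phi_k(v-g)\big). \tag{3}$$

Each $\Phi_k$ is convex, so the expression being maximized is even and convex in $g$. Hence $\mathfrak R_n(\operatorname{conv}(\pm\mathcal G))=\mathfrak R_n(\mathcal G)$.

A tree is *$\alpha$-shattered* if there is a real-valued tree $s$ such that every $\sigma$ has an expert $h_\sigma$ with $\sigma_i(g_i(\sigma)[h_\sigma]-s_i(\sigma))\ge\alpha/2$ for all $i$. The largest depth of such a tree is $\mathrm{fat}_\alpha(\mathcal G)$. We use the following chaining bound, rescaled to our normalization.

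**Lemma 1** (Block et al., 2021). *If $\mathcal G\subseteq[-\rho,\rho]^{\mathcal H}$, then for all $b\ge0$,*

$$\mathfrak R_n(\mathcal G)=O\Big(bn+\sqrt n\int_b^{2\rho}\sqrt{\mathrm{fat}_\alpha(\mathcal G)}\,d\alpha\Big),$$

*where the integral is zero if $b\ge2\rho$.*

The next lemma lets us design a learner for one prior at a time. Its proof is in Appendix A.

**Lemma 2** (From priors to the worst case). *Let $\Omega$ be a set of instances and let $U:\Omega\to\mathbb R$. Suppose that for every finitely supported prior on $\Omega$, some learner satisfies $\mathbb E\,\mathrm{Reg}\le\mathbb E\,U$. Then a single learner satisfies $\mathrm{Reg}(\omega)\le U(\omega)+5\mathfrak R_T(\mathcal F)$ for all $\omega\in\Omega$.*

We also need to bound the movement of a posterior. Write $\|\nu\|_{\mathcal G}=\sup_{g\in\mathcal G}|\langle\nu,g\rangle|$. The following lemma is proved in Appendix B.

**Lemma 3** (Movement of a martingale). *Let $(\mu_t)$ be a $\Delta(\mathcal H)$-valued martingale on a finite probability space. Fix times $a_1<b_1\le a_2<\dots\le a_n<b_n$, and put $X=\sum_{i=1}^n\|\mu_{b_i}-\mu_{a_i}\|_{\mathcal G}$. Then:*

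*(a) $\mathbb EX\le2\mathfrak R_n(\mathcal G)$.*

*(b) For every integer $u\ge1$, with $r=\mathfrak R_{\lceil n/u\rceil}(\mathcal G)$, we have $\mathbb E(X-16ur)_+\le8re^{-u}$.*

## 3 Main results

### 3.1 A characterization by hidden walks

A *hidden walk* of radius $C$ is a sequence $f_1,\dots,f_s\in\pm\mathcal F$ with $\|f_1+\dots+f_j\|_\infty\le C$ for every $j\le s$. Let $\mathcal W_B(C)$ be the set of endpoints $f_1+\dots+f_s$ of such walks with $1\le s\le B$. Define

$$\mathfrak W(T,C)=\max_{n,B\ge1:\ nB\le T}\ \mathfrak R_n\big(\mathcal W_B(C)\big).$$

Taking $B=1$ gives $\mathfrak W(T,C)\ge\mathfrak R_T(\mathcal F)$. Let $\mathcal D$ be the set of powers $1,2,4,\dots$ that are smaller than $T$.

**Theorem 1.** *For every $\mathcal F\subseteq[-1,1]^{\mathcal H}$,*

$$V(T,C)\le7\,\mathfrak R_T(\mathcal F)+2\sum_{B\in\mathcal D}\mathfrak R_{\lfloor T/B\rfloor}\big(\mathcal W_{2B}(5C)\big). \tag{4}$$

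*If $\mathcal F$ is symmetric, then*

$$\mathfrak W(T,C)\le V(T,C)\le\big(7+2\lceil\log_2T\rceil\big)\,\mathfrak W(2T,5C). \tag{5}$$

*If $\mathcal F$ is also convex, then $\mathfrak W(2T,5C)\le5\,\mathfrak W(T,C)$.*

To prove the upper bound, fix a finitely supported prior on instances. For $t<T$, let $\mathcal A_t$ be the $\sigma$-field generated by $\tilde\ell_1,\dots,\tilde\ell_t$. For $t\ge T$, let $\mathcal A_t$ reveal the whole instance. Let $\mu_t$ be the conditional law of $h^*$ given $\mathcal A_t$. Then $(\mu_t)$ is a martingale, and $\mu_t$ is the point mass at $h^*$ for $t\ge T$. Define

$$X_B(C)=\sum_{i=1}^{\lfloor T/B\rfloor}\big\|\mu_{2iB}-\mu_{(2i-1)B}\big\|_{\mathcal W_{2B}(5C)}.$$

**Lemma 4** (Dyadic decomposition). *The learner $\hat p_t=\mu_{t-1}$ satisfies*

$$\mathbb E\,\mathrm{Reg}\le2\,\mathfrak R_T(\mathcal F)+\mathbb E\sum_{B\in\mathcal D}X_B\big(C(\omega)\big).$$

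*Proof.* The regret is $\sum_t\langle\mu_{t-1}-\mu_T,\ell_t\rangle$. Let $r_B(t)=B\lceil t/B\rceil$. Since $r_1(t)=t$, and $r_B(t)\ge T$ when $B\ge T$, we have

$$\mu_{t-1}-\mu_T=(\mu_{t-1}-\mu_t)+\sum_{B\in\mathcal D}\big(\mu_{r_B(t)}-\mu_{r_{2B}(t)}\big).$$

The term of scale $B$ vanishes unless $t$ lies in a block $I_{B,i}=((2i-2)B,(2i-1)B]$ with $(2i-1)B<T$. On such a block, $r_B(t)=(2i-1)B$ and $r_{2B}(t)=2iB$. There are at most $\lfloor T/B\rfloor$ of these blocks. Writing $L_I=\sum_{t\in I}\ell_t$, we obtain

$$\mathrm{Reg}=\sum_{t=1}^T\langle\mu_{t-1}-\mu_t,\ell_t\rangle+\sum_{B\in\mathcal D}\sum_i\big\langle\mu_{(2i-1)B}-\mu_{2iB},\,L_{I_{B,i}}\big\rangle. \tag{6}$$

By Lemma 3(a), the first sum has expectation at most $2\mathfrak R_T(\mathcal F)$.

In the second sum, each block is paired with an increment of the posterior that begins *after the block ends*. We may therefore subtract anything computed from the feedback on that block.

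Fix $I=I_{B,i}$. Let $k$ be the least positive integer for which some sequence $(f_t)_{t\in I}$ in $\mathcal F$ satisfies

$$\Big\|\sum_{s\in I,\ s\le t}(f_s-\tilde\ell_s)\Big\|_\infty\le2k\qquad\text{for all }t\in I.$$

Choose such a sequence as a function of $(\tilde\ell_t)_{t\in I}$, and let $S_I$ be its sum. Since $S_I$ is $\mathcal A_{(2i-1)B}$-measurable,

$$\mathbb E\big\langle\mu_{(2i-1)B}-\mu_{2iB},\,S_I\big\rangle=0.$$

By (2), the true losses are a feasible choice with $k=C(\omega)$. Hence $k\le C(\omega)$.

Now consider the walk that takes the steps $\ell_t$ and $-f_t$ for each $t\in I$ in turn. Its even partial sums have norm at most $4C(\omega)$. Its odd partial sums have norm at most $4C(\omega)+1$. Therefore

$$L_I-S_I\in\mathcal W_{2B}\big(5C(\omega)\big).$$

Replacing $L_I$ by $L_I-S_I$ in (6) preserves the expectation and proves the lemma. □

*Proof of Theorem 1.* **Upper bound.** If the prior is supported on $\{C(\omega)\le C\}$, then $X_B(C(\omega))\le X_B(C)$. Lemma 3(a) gives $\mathbb EX_B(C)\le2\mathfrak R_{\lfloor T/B\rfloor}(\mathcal W_{2B}(5C))$. Lemmas 4 and 2 now give (4). Every complexity in (4) is at most $\mathfrak W(2T,5C)$, which gives the upper bound in (5).

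**Lower bound.** Let $\mathcal F$ be symmetric and let $nB\le T$. Fix a $\mathcal W_B(C)$-valued tree of depth $n$, and fix a walk for each label. Nature draws $\sigma$ uniformly and plays $n$ consecutive stages.

In stage $i$, let $f_1,\dots,f_s$ be the walk for $g_i(\sigma)$. The true losses are $-\sigma_if_1,\dots,-\sigma_if_s$. The noisy losses are zero, except in the last round of the stage, when Nature reports $-\sigma_ig_i(\sigma)$. In any rounds left after stage $n$, Nature plays a fixed $f\in\mathcal F$ with fresh random signs and reports truthfully.

Condition (2) holds by the definition of a hidden walk. The predictions in stage $i$ depend only on $\sigma_1,\dots,\sigma_{i-1}$, so the learner's expected loss is zero. By Jensen's inequality applied to the final signs,

$$\mathbb E\sup_h\big(-L_T[h]\big)\ge\mathbb E\sup_h\sum_{i=1}^n\sigma_ig_i(\sigma)[h].$$

Taking the supremum over trees, $n$ and $B$ proves the lower bound.

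**Convex classes.** Let $nB\le2T$ and $g\in\mathcal W_B(5C)$. By convexity and symmetry, $g/5$ is the sum of $\lceil B/5\rceil$ equal steps from $\mathcal F$. Hence $g/5\in\mathcal W_{\lceil B/5\rceil}(C)$. For $B\ge2$ we have $n\lceil B/5\rceil\le T$, which gives the claim. For $B=1$, use $\mathfrak R_{2T}(\mathcal F)\le2\mathfrak R_T(\mathcal F)$. □

**Remark 2** (A factor $\sqrt{\log T}$ in (5) is unavoidable). Take $C=1$, $T=J4^J$ and $\mathcal H=\prod_{j=1}^J\{\pm1\}^{2^j}$. Let $\mathcal F$ consist of the maps $h\mapsto\pm2^{-j}h_{j,l}$.

The lower-bound proof works for walks of unequal lengths. Give each coordinate $(j,l)$ exactly $4^{J-j}$ walks, each of $2^j$ equal steps. This uses $T$ rounds. A sum of $k$ random signs has expected absolute value at least $\sqrt{k/2}$ by Khintchine's inequality, so $V(T,1)\ge J2^J/\sqrt2=\sqrt{JT/2}$.

On the other hand, the level-$j$ coefficients of any $g\in\mathcal W_B(5)$ have $\ell_1$-norm at most $\min\{5,B2^{-j}\}$. For $nB\le2T$, the Cauchy–Schwarz inequality gives

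$$\mathfrak R_n(\mathcal W_B(5))\le\sum_j\sqrt{2^jn}\,\min\{5,B2^{-j}\}=O(\sqrt T).$$

Thus $V(T,1)/\mathfrak W(2T,5)=\Omega(\sqrt{\log T})$.

### 3.2 Tight rates for Littlestone and nonparametric classes

A normalized hidden walk is a mixture of signed losses. We therefore put $D(\alpha)=\mathrm{fat}_\alpha(\operatorname{conv}(\pm\mathcal F))$. The next lemma shows that mixing the losses increases the dimension only slightly.

**Lemma 5.** *For $0<\alpha\le2$, we have $D(\alpha)=O\big(\mathrm{fat}_{\alpha/8}(\mathcal F)\log(4/\alpha)\big)$.*

*Proof.* Let $\gamma=\alpha/8$ and $d=\mathrm{fat}_\gamma(\mathcal F)=\mathrm{fat}_\gamma(\pm\mathcal F)$. If $d=0$, every mixture has oscillation at most $\gamma$, so $D(\alpha)=0$. Assume $1\le d<\infty$.

**A predictor with few corrections.** We recall the scale-sensitive form of Littlestone's algorithm (Rakhlin et al., 2015). It keeps a set $S\subseteq\mathcal H$ containing a target expert $h$, starting from $S=\mathcal H$.

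Given $f\in\pm\mathcal F$, split $S$ according to the bins $[k\gamma,(k+1)\gamma)$ containing the values of $f$. Call a nonempty part *full* if it has the same $\gamma$-dimension as $S$. Two full parts must have adjacent bins, since otherwise $f$ could serve as the root of a deeper shattered tree. So some number is within $\gamma$ of all values in full bins. Predict that number.

If the prediction differs from $f[h]$ by more than $\gamma$, replace $S$ by the part containing $h$. This lowers its dimension, so it happens at most $d$ times. Call the list of these times and bins the *code*.

Given the code and the successive inputs, one can reproduce the run and approximate every $f[h]$ within $\gamma$. At a correction, use the midpoint of the recorded bin. There are at most $M=20/\alpha$ relevant bins. For $N\ge d$ inputs, there are therefore at most $(eNM/d)^d$ codes.

**Encoding the paths.** Take an $\alpha$-shattered tree of mixtures of depth $n\ge d$, with thresholds $s_i$ and witnesses $h_\sigma$. At each node, draw $q=\lceil320/\alpha^2\rceil$ independent elements of $\pm\mathcal F$ from its mixture. Call a node on the path $\sigma$ *bad for $\sigma$* if its sample average at $h_\sigma$ differs from $g_i(\sigma)[h_\sigma]$ by more than $\alpha/4$.

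By Chebyshev's inequality, each node is bad for $\sigma$ with probability at most $1/20$. By Markov's inequality and averaging, we can fix the samples so that at least $2^{n-1}$ paths have at most $n/10$ bad nodes.

For such a path, run the predictor with target $h_\sigma$ on the $nq$ samples along the path. At a node that is not bad, the average of the reproduced values is within $3\alpha/8$ of $g_i(\sigma)[h_\sigma]$. Comparing it with $s_i(\sigma)$ therefore yields $\sigma_i$.

Thus $\sigma$ can be recovered, one node at a time, from the code and the set of depths at which this comparison gives the wrong sign. There are at most $2^{n/2}$ subsets of $[n]$ of size at most $n/10$. Hence

$$2^{n-1}\le2^{n/2}\,(enqM/d)^d.$$

It follows that $n/d\le2+2\log_2(eqM\cdot n/d)$, so $n/d=O(\log(qM))=O(\log(4/\alpha))$. □

**Theorem 2** (Entropy integral). *For every $\mathcal F\subseteq[-1,1]^{\mathcal H}$ and every $b\in[0,2]$,*

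$$V(T,C)=O\bigg(bT\log(2T)+\sqrt{CT}\int_b^2\sqrt{\frac{D(\alpha)}{\alpha}}\,d\alpha\bigg).$$

*Proof.* The set $\mathcal W_{2B}(5C)/(2B)$ lies in $\operatorname{conv}(\pm\mathcal F)$. Its elements have norm at most $\min\{1,5C/(2B)\}$. By Lemma 1,

$$\mathfrak R_n\big(\mathcal W_{2B}(5C)\big)=O\bigg(bBn+B\sqrt n\int_b^2\mathbf 1\{B\le5C/\alpha\}\sqrt{D(\alpha)}\,d\alpha\bigg). \tag{7}$$

Insert $n=\lfloor T/B\rfloor$ and sum over $B\in\mathcal D$, using

$$\sum_{B\in\mathcal D:\ B\le5C/\alpha}\sqrt B=O\big(\sqrt{C/\alpha}\big). \tag{8}$$

This bounds the sum in (4). The term $\mathfrak R_T(\mathcal F)$ obeys the same bound by Lemma 1, since $2C/\alpha\ge1$. □

For a binary class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$, let

$$\mathcal F_{\mathcal H}=\{h\mapsto-y\,h(x):\ x\in\mathcal X,\ y\in\{\pm1\}\}.$$

Regret for these losses is twice the zero-one regret. We say that $\mathcal F$ is a *classification class of dimension $d$* if $\mathcal F_{\mathcal H}\subseteq\mathcal F\subseteq\operatorname{conv}\mathcal F_{\mathcal H}$ and $\mathcal H$ has Littlestone dimension $d$, where $1\le d<\infty$. It has *soft labels* if it contains $h\mapsto-y\,h(x)$ for all $x$ and all $y\in[-1,1]$. The $K$-expert class $[-1,1]^K$ is an example, with $\mathcal X=\{\pm1\}^K$ and $d=\lfloor\log_2K\rfloor$.

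**Corollary 1** (Littlestone classes). *Every classification class of dimension $d$ satisfies*

$$V(T,C)=\Theta\big(\min\{T,\sqrt{CdT}\}\big).$$

*Proof.* We have $\mathrm{fat}_\gamma(\mathcal F_{\mathcal H})=d$ for $0<\gamma\le2$, and $\operatorname{conv}(\pm\mathcal F)=\operatorname{conv}\mathcal F_{\mathcal H}$. Lemma 5 gives $D(\alpha)=O(d\log(4/\alpha))$. The integral in Theorem 2 therefore converges at $b=0$ and equals $O(\sqrt d)$. Also $V\le2T$.

For the lower bound we use the tree of Ben-David et al. (2009). Put $d'=\min\{d,n\}$. Repeat each node of a Littlestone tree of depth $d'$ for $\lfloor n/d'\rfloor$ steps, and follow the majority of the signs. Khintchine's inequality gives a tree of depth $n$ with

$$\mathbb E\sup_h\sum_{i=1}^n\sigma_ig_i(\sigma)[h]\ge\tfrac12\sqrt{n\min\{d,n\}}. \tag{9}$$

For $B=\min\{C,T\}$, the set $\mathcal W_B(C)$ contains $B\mathcal F_{\mathcal H}$. Apply the lower bound of Theorem 1 to $\mathcal F_{\mathcal H}$ with $n=\lfloor T/B\rfloor$. □

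This lower bound only delays the feedback by fewer than $C$ rounds. So for Littlestone classes, arbitrary errors satisfying (2) cost the same, up to a universal constant, as an ordinary delay of $C$ rounds. In particular, the corollary gives the optimal rate for anonymous, hypothesis-dependent delays of at most $C$.

**Corollary 2** (Polynomial dimension). *Suppose that $\mathrm{fat}_\alpha(\mathcal F)\le A\alpha^{-p}$ for all $\alpha\in(0,2]$, and let $C\le T$. With constants depending on $A$ and $p$,*

$$V(T,C)=\begin{cases}O(\sqrt{CT}),&0\le p<1,\\ O\big(C^{1/(p+1)}T^{p/(p+1)}\log^{3/2}(2T)\big),&p\ge1.\end{cases}$$

*In particular, let $\mathcal H$ consist of the functions $[0,1]^m\to[-1,1]$ that are $1$-Lipschitz for the maximum norm, with losses $h\mapsto\pm h(x)$. For fixed $m$ and $2\le C\le T/2$,*

$$V(T,C)=\tilde\Theta\big(C^{1/(m+1)}T^{m/(m+1)}\big).$$

*Proof.* Apply Theorem 2 and Lemma 5, with $b=0$ if $p<1$ and $b=(C/T)^{1/(p+1)}$ otherwise. In the second case the integral is $O(b^{(1-p)/2}\log^{3/2}(2T))$, and $\sqrt{CT}\,b^{(1-p)/2}=bT$.

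For Lipschitz functions, the witnesses of an $\alpha$-shattered tree are $\alpha$-separated in the supremum norm. The entropy bound of Kolmogorov & Tikhomirov (1959) therefore gives $\mathrm{fat}_\alpha=O(\alpha^{-m})$.

For the lower bound, let $q=\lfloor(T/2C)^{1/(m+1)}\rfloor$ and divide the domain into $q^m$ equal cubes. Let $x_v$ be the center of cube $v$, and let $x_v'$ be a point on its boundary. Alternate the steps $h\mapsto h(x_v)$ and $h\mapsto-h(x_v')$, taking each $qC$ times. Since $|h(x_v)-h(x_v')|\le1/(2q)$, all partial sums have norm at most $C/2+1\le C$.

The function equal on cube $v$ to $\sigma_v$ times the distance to its boundary belongs to $\mathcal H$. It gives the $v$-th walk the value $\sigma_vC/2$. Since $q^m\cdot2qC\le T$, Theorem 1 yields $V(T,C)\ge q^mC/2$. □

Without corruption, Lemma 1 gives the rate $\sqrt T$ for all $p<2$. The factor $\alpha^{-1/2}$ in Theorem 2 moves this threshold to $p=1$. It reflects the fact that a loss of size $\alpha$ can stay hidden for $C/\alpha$ rounds.

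### 3.3 The price of unknown C

The learner in Lemma 4 makes no use of $C$. To obtain one guarantee for all budgets, it remains to control the upper tails of the variables $X_B(C)$.

**Theorem 3.** *For every $\mathcal F\subseteq[-1,1]^{\mathcal H}$ and every $T$, there is a learner that, without knowing $C$, satisfies*

$$\mathrm{Reg}=O\big(\log^2(2T)\,\mathfrak W(2T,5C)\big)$$

*for every $C$ and every instance obeying (2). For a classification class of dimension $d$, there is such a learner with*

$$\mathrm{Reg}=O\big(\sqrt{CdT\log(eC)}\big).$$

*Proof.* For any deterministic thresholds $\tau_B(C)$,

$$X_B(C(\omega))\le\tau_B(C(\omega))+\sum_{C}\big(X_B(C)-\tau_B(C)\big)_+.$$

Suppose that $\sum_{C}\sum_{B\in\mathcal D}\mathbb E(X_B(C)-\tau_B(C))_+\le E$ for every prior. Lemmas 4 and 2 then give a single learner with

$$\mathrm{Reg}(\omega)\le7\mathfrak R_T(\mathcal F)+E+\sum_{B\in\mathcal D}\tau_B(C(\omega)). \tag{10}$$

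Both claimed bounds are nondecreasing in $C$, so it suffices to prove them with $C=C(\omega)$. For an integer $u$ specified below, put

$$r_B(C)=\mathfrak R_{\lceil\lfloor T/B\rfloor/u\rceil}\big(\mathcal W_{2B}(5C)\big).$$

**General classes.** For $C\ge T$ we have $\mathcal W_{2B}(5C)=\mathcal W_{2B}(5T)$. We may therefore replace $C(\omega)$ by $\min\{C(\omega),T\}$ and sum only over $C\le T$.

Take $u=\lceil2\ln(eT)\rceil$ and $\tau_B(C)=16u\,r_B(C)$. Since $\mathcal W_{2B}(5C)\subseteq2B\operatorname{conv}(\pm\mathcal F)$, we have $r_B(C)\le2B\,\mathfrak R_T(\mathcal F)$. By Lemma 3(b), we may take

$$E=T\cdot8e^{-u}\cdot4T\,\mathfrak R_T(\mathcal F)=O(\mathfrak R_T(\mathcal F)).$$

Also $r_B(C)\le\mathfrak W(2T,5C)$, so (10) gives the first claim.

**Classification classes.** Now let $u=\lceil2\ln(eC)\rceil$, which depends on $C$.

For $B>T/u$, take $\tau_B(C)=10CT/B$. Each increment in $X_B(C)$ is at most $10C$, so $X_B(C)\le\tau_B(C)$ always. These thresholds sum to at most $20Cu$.

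For $B\le T/u$, take $\tau_B(C)=16u\,r_B(C)$. Here $\lceil\lfloor T/B\rfloor/u\rceil\le2T/(Bu)$. Using (7) with $b=0$, then (8) and $D(\alpha)=O(d\log(4/\alpha))$, we get

$$\sum_{B\in\mathcal D:\ B\le T/u}r_B(C)=O\big(\sqrt{CdT/u}\big).$$

By Lemma 3(b), we may take $E=O(\sum_{C\ge1}C^{-2}\sqrt{CdT})=O(\sqrt{dT})$. Hence (10) is $O(\sqrt{CdTu}+Cu)$. If $Cu\le T$, the first term dominates. Otherwise the trivial bound $2T$ suffices. □

Anonymous (n.d.) asks whether the logarithmic cost of an unknown budget is inherent in the realizable problem under (1). The next theorem answers the corresponding question for regret under (2).

**Theorem 4** (The factor $\sqrt{\log C}$ is necessary). *There is a universal constant $C_0$ with the following property. Consider a classification class of dimension $d$ with soft labels, and let $C\ge C_0$ and $T\ge Cd\log_2C$. Suppose a learner has regret at most $C^{1/5}\sqrt{dT}$ on every uncorrupted instance. Then it has regret $\Omega(\sqrt{CdT\log C})$ on some instance obeying (2).*

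*Proof.* **Construction.** Let $J=\lfloor\frac14\log_2C\rfloor$ and $n=\lfloor T/(2CJ)\rfloor$, so that $n\ge d$. Fix a tree as in (9) and let $r$ be its value. Then $r\ge\frac14\sqrt{dT/(CJ)}$.

Put $\varepsilon_j=2^{j-J-1}$ for $j\in[J]$, and let $R=C^{1/5}\sqrt{dT}$. For $C_0$ large enough,

$$\varepsilon_1Cr\ge\frac{C^{1/4}}{4\sqrt J}\sqrt{dT}\ge2R. \tag{11}$$

The noisy sequence has $J$ phases, followed by zeros. Each phase follows the tree from its root with fresh signs. In phase $j$, a node with label $g$ and sign $\sigma$ produces $C$ rounds of noisy loss $0$, followed by $C$ *active* rounds of noisy loss $-\varepsilon_j\sigma g$. Define

$$A_j=\mathbb E\sum_{t\text{ active in phase }j}\sigma\langle\hat p_t,g\rangle,\qquad P_j=\sum_{l\le j}\varepsilon_lA_l,$$

where $\sigma$ and $g$ refer to the node that contains round $t$.

**The learner must follow the signs.** Keep the first $j$ phases and replace all later losses by zero. Regard the result as an uncorrupted sequence. The learner's expected loss on it is $-P_j$.

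Choose the expert that is best in phase $j$. Its expected loss in that phase is $-\varepsilon_jCr$. Its expected loss in earlier phases is zero, by independence. Thus $\varepsilon_jCr-P_j\le R$, and (11) gives $P_j\ge\varepsilon_jCr/2$. Summation by parts yields

$$\sum_{j=1}^JA_j=\frac{P_J}{\varepsilon_J}+\sum_{j<J}\frac{P_j}{2\varepsilon_j}\ge\frac{JCr}{4}.$$

**Following the signs is costly.** Now keep the full noisy sequence and choose different true losses. At each node of phase $j$, the true loss is $-(\frac12+\varepsilon_j)\sigma g$ in the first $C$ rounds and $\frac12\sigma g$ in the active rounds. After phase $J$ it is zero.

These losses belong to $\mathcal F$. Within each node, the cumulative discrepancy grows to norm at most $(\frac12+\varepsilon_j)C\le C$ and then returns to zero. So (2) holds.

During the first $C$ rounds of a node, the predictions are independent of its sign. The learner's expected true loss is therefore $\frac12\sum_jA_j$. Every fixed expert has expected true loss zero. Hence some realization has regret at least

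$$\frac{JCr}{8}\ge\frac1{32}\sqrt{JCdT}.\qquad\square$$

### 3.4 Extension to convex losses

Let $\mathcal H$ be the Euclidean unit ball of $\mathbb R^m$, and let $C\le T$. First consider the linear losses $x\mapsto\langle v,x\rangle$ with $\|v\|_2\le1$. Here $\mathcal W_B(C)$ is the Euclidean ball of radius $\min\{B,C\}$. Its Rademacher complexity is $\Theta(\min\{B,C\}\sqrt n)$. The sum in (4) is geometric on both sides of $B=C$, so Theorem 1 gives $V(T,C)=\Theta(\sqrt{CT})$ in every dimension.

With exact feedback, convex losses reduce to linear losses through their gradients. The next theorem shows that this equivalence fails under (2). The class of convex losses is not symmetric, so we treat it directly.

**Theorem 5.** *Let $\mathcal F$ consist of the convex, $1$-Lipschitz, $[-1,1]$-valued functions on the Euclidean unit ball of $\mathbb R^m$. For all $m\ge1$ and $1\le C\le T$,*

$$V(T,C)=\Theta\big(\min\{m^{1/4}\sqrt{CT},\ C^{1/3}T^{2/3}\}\big).$$

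*Proof.* **The dimension-dependent bound.** For a bounded function $L$ on the ball, let $L^*(z)=\sup_x(\langle z,x\rangle-L(x))$. This function is convex and $1$-Lipschitz even when $L$ is not convex. For a standard Gaussian vector $Z$ and $\lambda>0$, define

$$x(L)=\mathbb E\,\nabla L^*(\lambda Z)=\lambda^{-1}\,\mathbb E\big[Z\,L^*(\lambda Z)\big].$$

The two expressions agree by Gaussian integration by parts. The first shows that $x(L)$ lies in the ball. The second shows that

$$\|x(L)-x(L')\|_2\le\|L-L'\|_\infty/\lambda,$$

because conjugation does not increase supremum distances and $\mathbb E|\langle Z,v\rangle|\le1$ for unit vectors $v$.

The learner plays $x(\tilde L_{t-1})$, which is within distance $(C+1)/\lambda$ of $x(L_t)$. Let $\xi_t=\nabla L_t^*(\lambda Z)$. Almost surely, this is the unique minimizer of $L_t(x)-\lambda\langle Z,x\rangle$. The be-the-leader inequality gives, for every $x$,

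$$-\lambda\langle Z,\xi_0\rangle+\sum_{t=1}^T\ell_t(\xi_t)\le L_T(x)-\lambda\langle Z,x\rangle.$$

Take expectations, and use $\ell_t(x(L_t))\le\mathbb E\,\ell_t(\xi_t)$ and $\mathbb E\|Z\|_2\le\sqrt m$. The regret is at most $\lambda\sqrt m+(C+1)T/\lambda$. The best $\lambda$ gives $2m^{1/4}\sqrt{(C+1)T}$.

**The dimension-free bound.** Split time into $n=\lfloor T/B\rfloor$ blocks of length $B$, and play a constant point in each block. After a block, choose $f\in\mathcal F$ such that $Bf$ is within $2C$ of the noisy block sum in supremum norm. The true block average is a feasible choice, so such an $f$ exists, and $Bf$ is within $4C$ of the true block sum.

Feed these functions to online gradient descent, which has regret $O(\sqrt n)$ (Zinkevich, 2003). Including the leftover rounds, the true regret is at most $O(B\sqrt n)+8Cn+2B$. Taking $B=\lceil(C^2T)^{1/3}\rceil$ gives $O(C^{1/3}T^{2/3})$.

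**Lower bound.** Let $k=\min\{m,\lfloor(T/C)^{2/3}\rfloor\}$, $\delta=k^{-1/2}$ and $B=\lfloor C/\delta\rfloor$. Then $kB\le T$. For $i\in[k]$ and $\sigma\in\{\pm1\}$, define

$$f_{i,\sigma}(x)=\max\{\sigma x_i,\ \|x\|_\infty-2\delta\}\in\mathcal F.$$

All these functions are within $\delta$ of $g(x)=\|x\|_\infty-\delta$ on the whole ball.

For each $i$, Nature plays $q=\lfloor T/(kB)\rfloor$ blocks of length $B$. In each block it draws a fresh sign $\sigma$ and repeats $f_{i,\sigma}$. It reports $g$ until the last round of the block, when it corrects the running total. All remaining losses are zero. The discrepancy never exceeds $B\delta\le C$.

Since $f_{i,\sigma}(x)\ge\sigma x_i$, the learner's expected loss is nonnegative. On the points $\{\pm\delta\}^k\times\{0\}^{m-k}$, which lie in the ball, we have $f_{i,\sigma}(x)=\sigma x_i$. By Khintchine's inequality, the expected regret against the best of these points is at least

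$$kB\delta\sqrt{q/2}\ \ge\ \tfrac12\sqrt{BT}\ =\ \Omega\big(k^{1/4}\sqrt{CT}\big).$$

Substituting the value of $k$ completes the proof. □

## 4 Conclusion

For bounded symmetric loss classes, the difficulty of learning from approximate cumulative losses is determined by the hidden walks of the class, up to a logarithmic factor and constant factors in $T$ and $C$. For Littlestone classes, the error multiplies the optimal regret by $\Theta(\sqrt C)$ until the regret becomes linear. For Lipschitz predictors in dimension at least two, and for high-dimensional convex losses, even a constant error changes the exponent of $T$.

Three questions remain. The best possible factor in (5) lies between the orders $\sqrt{\log T}$ and $\log T$. We have no characterization for general nonsymmetric classes. Finally, the learners of Theorems 1–3 are obtained by duality, and it would be useful to have explicit algorithms with the same guarantees.

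## References

J. Abernethy, A. Agarwal, P. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In *COLT*, 2009.

N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. In *STOC*, 2021.

I. Amir, I. Attias, T. Koren, Y. Mansour, and R. Livni. Prediction with corrupted expert advice. In *NeurIPS*, 2020.

Anonymous. Tight bounds for online learning with adversarially corrupted experts. Manuscript under review, n.d.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

A. Block, Y. Dagan, and A. Rakhlin. Majorizing measures, sequential complexities, and online learning. In *COLT*, 2021. arXiv:2102.01729.

S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *COLT*, 2015.

N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Nonstochastic bandits with composite anonymous feedback. In *COLT*, 2018.

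Z. Cheng, K. Hatano, and E. Takimoto. Adversarial bandit optimization with globally bounded perturbations to convex losses. arXiv:2606.19891, 2026.

D. Foster, A. Rakhlin, and K. Sridharan. Adaptive online learning. In *NeurIPS*, 2015.

A. Héliou, M. Martin, P. Mertikopoulos, and T. Rahier. Online non-convex optimization with imperfect feedback. In *NeurIPS*, 2020.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. In *COLT*, 2019.

N. Papagiannis, W. Szpankowski, and C. Wu. Online learning with nasty experts. In *ISIT*, 2025.

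A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 16:155–186, 2015.

A. Resler and Y. Mansour. Adversarial online learning with noise. In *ICML*, 2019.

M. Sellke. Chasing convex bodies optimally. In *SODA*, 2020.

D. van der Hoeven and N. Cesa-Bianchi. Nonstochastic bandits and experts with arm-dependent delays. In *AISTATS*, 2022.

M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 48(7):1959–1976, 2002.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A Proof of Lemma 2

Identify $q\in\Delta(\mathcal H)$ with the map $f\mapsto\langle q,f\rangle$. Let $\mathcal P$ be the closure of these maps in the product space $[-1,1]^{\mathcal F}$. It is compact and convex, and each $p\in\mathcal P$ extends linearly to the span of $\mathcal F$.

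**Duality.** A *generalized learner* assigns a point of $\mathcal P$ to each noisy history. These learners form a compact convex set in the product topology. For each instance $\omega$, the payoff $\mathrm{Reg}(\omega)-U(\omega)$ is continuous and affine on this set.

Let $\Omega_0\subseteq\Omega$ be finite. The achievable payoff vectors form a compact convex subset of $\mathbb R^{\Omega_0}$. If this subset missed the nonpositive orthant, a separating hyperplane would give a prior under which every learner has positive expected payoff. That contradicts the hypothesis.

So some generalized learner has nonpositive payoff on all of $\Omega_0$. By the finite intersection property, one has nonpositive payoff on all of $\Omega$.

**Returning to finite supports.** Let $\rho=5\mathfrak R_T(\mathcal F)/T$. It suffices to show that every $p\in\mathcal P$ is within $\rho$ of some $q\in\Delta(\mathcal H)$, uniformly on $\mathcal F$. If $\rho=0$, every loss is constant on $\mathcal H$ and the claim is immediate. Suppose that $\rho>0$ and that the claim fails for $p$.

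Let $Q\subseteq\Delta(\mathcal H)$ be finite. Every $q\in\operatorname{conv}Q$ has some $f\in\pm\mathcal F$ with $p(f)-\langle q,f\rangle>\rho$. By compactness, finitely many such $f$ suffice. The finite minimax theorem then gives $g\in\operatorname{conv}(\pm\mathcal F)$ with $p(g)-\langle q,g\rangle>\rho$ for all $q\in Q$.

Starting from any $q_1$, choose $g_i$ in this way for $Q=\{q_1,\dots,q_i\}$. Then use the definition of $\mathcal P$ to choose $q_{i+1}$ that agrees with $p$ within $\rho/2$ on $g_1,\dots,g_i$. With $s_i=p(g_i)-3\rho/4$, we have

$$\langle q_l,g_i\rangle\le s_i-\rho/4\quad(l\le i),\qquad\langle q_l,g_i\rangle\ge s_i+\rho/4\quad(l>i).$$

Binary search over $q_1,\dots,q_{2^T}$ gives a tree of depth $T$ in which every sign path is matched by some $q_l$ with margin $\rho/4$. The signed sum of the thresholds has mean zero, and a supremum over experts is at least the value of any mixture. Therefore

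$$\mathfrak R_T(\mathcal F)=\mathfrak R_T(\operatorname{conv}(\pm\mathcal F))\ge T\rho/4>\mathfrak R_T(\mathcal F),$$

a contradiction. □

## B Proof of Lemma 3

Let $(\mathcal A_t)$ be the filtration. We may assume that $\mathcal G$ is symmetric.

**Part (a).** Choose an $\mathcal A_{b_i}$-measurable $g_i\in\mathcal G$ such that $\langle\mu_{b_i}-\mu_{a_i},g_i\rangle$ is arbitrarily close to $\|\mu_{b_i}-\mu_{a_i}\|_{\mathcal G}$. Put $\bar g_i=\mathbb E[g_i\mid\mathcal A_{a_i}]$ and $v_i=\frac12\sum_{l\le i}(g_l-\bar g_l)$. By the martingale property,

$$\mathbb E\sum_i\langle\mu_{b_i}-\mu_{a_i},g_i\rangle=\mathbb E\sum_i\langle\mu_{b_n},g_i-\bar g_i\rangle\le2\,\mathbb E\,\Phi_0(v_n).$$

The vector $v_{i-1}$ is $\mathcal A_{a_i}$-measurable. Convexity, Jensen's inequality and (3) give

$$\begin{aligned}\mathbb E[\Phi_k(v_i)\mid\mathcal A_{a_i}]&\le\tfrac12\,\mathbb E[\Phi_k(v_{i-1}+g_i)\mid\mathcal A_{a_i}]+\tfrac12\Phi_k(v_{i-1}-\bar g_i)\\&\le\tfrac12\,\mathbb E[\Phi_k(v_{i-1}+g_i)+\Phi_k(v_{i-1}-g_i)\mid\mathcal A_{a_i}]\ \le\ \Phi_{k+1}(v_{i-1}).\end{aligned}$$

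Iterating, $\mathbb E\,\Phi_0(v_n)\le\Phi_n(0)=\mathfrak R_n(\mathcal G)$.

**Part (b).** We use the classical moment argument for increasing processes. Let $Y_i=\|\mu_{b_i}-\mu_{a_i}\|_{\mathcal G}$. Each $Y_i$ is at most the largest oscillation of a member of $\mathcal G$, which is $2\mathfrak R_1(\mathcal G)\le2r$. If $r=0$, there is nothing to prove.

Split the indices into at most $u$ consecutive windows of size at most $\lceil n/u\rceil$. Let $S$ be the sum of the $Y_i$ in one window. Apply part (a) conditionally. Given the past before the window, $S$ has expectation at most $2r$. Given $\mathcal A_{b_i}$, the sum of the $Y_l$ with $l\ge i$ in that window has expectation at most $Y_i+2r\le4r$.

Now use

$$S^k\le k!\sum_{i_1\le\dots\le i_k}Y_{i_1}\cdots Y_{i_k},$$

and sum out the indices from last to first. This gives $\mathbb E[S^k\mid\text{past}]\le k!\,(4r)^k$, and hence $\mathbb E[e^{S/(8r)}\mid\text{past}]\le2$.

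Multiplying over the windows yields $\mathbb E\,e^{X/(8r)}\le2^u$. Since $z_+\le e^z$,

$$\mathbb E(X-16ur)_+\le8r\,\mathbb E\,e^{X/(8r)-2u}\le8re^{-u}.\qquad\square$$
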